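# Semiparametric Generalized Linear Bandits: Variation-Adaptive Regret and the Optimal Cost of Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

In a semiparametric generalized linear bandit (SGLB), a hidden adversarial shift is added to every arm's score before the link is applied. With $K$ arms in dimension $d$ and $D=d\min\{d,\log K\}$, Anonymous (2026) proved regret $\widetilde{\mathcal O}(\sqrt{DT}+\min\{\kappa^2K\sqrt d,\ \kappa^4d^{9/2}\})$, where $1/\kappa$ bounds the slope of the link from below during initialization. We improve both terms and obtain
$$\widetilde{\mathcal O}\Big(\sqrt{D\,(T/\kappa^\star+Q_T)}+\min\{\kappa K\sqrt d,\ \Gamma d^2\}\Big).$$
Here $1/\kappa^\star$ is the average slope at the optimal arm and $Q_T$ is the quadratic variation of the optimal mean reward. Neither is known to the learner. The factor $\Gamma$ is $\kappa$ for the logistic link and $\kappa^2$ in general. For $K=2^d$, we prove lower bounds that match the first term and both values of $\Gamma d^2$ up to logarithmic factors. The bound with $\kappa K\sqrt d$ is attained in polynomial time, while the bound with $\Gamma d^2$ uses a computationally inefficient initializer.

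## 1 Introduction

A generalized linear bandit (GLB) gives arm $a$ the mean reward $\mu(x_a^\top\theta^\star)$, for a known link $\mu$ and an unknown vector $\theta^\star$ (Filippi et al., 2010). The slope of the link affects the regret in two ways. A small slope $1/\kappa^\star$ at the optimal arm lowers the leading term, while a small worst-case slope $1/\kappa$ raises the start-up cost. For logistic bandits with fixed arms, for example, Mason et al. (2022) obtain $\widetilde{\mathcal O}(\sqrt{dT\log K/\kappa^\star}+\kappa d^2)$.

Anonymous (2026) introduced SGLBs, in which the mean is $\mu(\nu_t+x_a^\top\theta^\star)$ and the shift $\nu_t$ is adversarial and never revealed. Their guarantee is weaker in both respects. Its leading term does not improve with $\kappa^\star$, and they prove that this is unavoidable for some shift sequences. Its initialization cost is either linear in $K$ and quadratic in $\kappa$, or of order $\kappa^4d^{9/2}$. No lower bound is given for that cost. We therefore ask:

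*Which shifts destroy the benefit of local curvature, and how much must initialization cost?*

We answer both parts with an algorithm called Differenced Elimination for SGLBs (`DE-SGLB`) and three lower bounds.

- **A leading term that adapts to the shifts.** The horizon $T$ is replaced by $T/\kappa^\star+Q_T$, which is always $\mathcal O(T)$ (Theorem 1). The full $1/\sqrt{\kappa^\star}$ improvement survives even if the shift moves by a constant in every round and also makes $T/\kappa^\star$ arbitrary jumps (Corollary 1).
- **Cheaper initialization.** The $K$-dependent cost falls from $\kappa^2K\sqrt d$ to $\kappa K\sqrt d$. The $K$-free cost falls from $\kappa^4d^{9/2}$ to $\kappa^2d^2$, and to $\kappa d^2$ for the logistic link.
- **Matching lower bounds.** For $K=2^d$, the term $d\sqrt{T/\kappa^\star+Q_T}$ is necessary at every level of variation. The cost $\kappa d^2$ is necessary for the logistic link, and $\kappa^2d^2$ is necessary for general links, up to logarithmic factors (Theorem 2).

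| Result | Leading term | Initialization |
|---|---|---|
| Anonymous (2026), Theorem 1 | $\sqrt{DT}$ | $\kappa^2Kd$ |
| Anonymous (2026), Theorem I.1 | $\sqrt{DT}$ | $\min\{\kappa^2K\sqrt d,\ \kappa^4d^{9/2}\}$ |
| This paper, general link | $\sqrt{D(T/\kappa^\star+Q_T)}$ | $\min\{\kappa K\sqrt d,\ \kappa^2d^2\}$ |
| This paper, logistic link | $\sqrt{D(T/\kappa^\star+Q_T)}$ | $\min\{\kappa K\sqrt d,\ \kappa d^2\}$ |

## 2 Related Work

**Semiparametric bandits.** Additive baselines can be removed by centering the features (Greenewald et al., 2017; Krishnamurthy et al., 2018; Kim et al., 2025). The closest work is Anonymous (2026), and we take four ideas from it: localizing to score width $1/\sqrt d$, ending a phase when the observed spread dominates the noise, grouping arms with similar predictions, and hiding information with two-valued shifts. We group arms by predicted reward and never certify that a group has small score width. This avoids the ellipsoid method behind their $\kappa^4d^{9/2}$ term.

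**Curvature and variation.** Local-curvature rates for logistic bandits are due to Abeille et al. (2021), building on Faury et al. (2020). Long start-up periods were exhibited by Dong et al. (2019) and, for ridge bandits, by Rajaraman et al. (2023). None of these models has a hidden shift. Subtracting a prediction from the observed reward is standard in adversarial bandits (Rakhlin & Sridharan, 2013), and Bubeck et al. (2019) use the last observation as the prediction, as we do. We combine this device with elimination to remove the predictable part of a nuisance that acts inside the link.

**Exploration by optimization and comparison queries.** Our $K$-free initializer uses exploration by optimization (Lattimore & Szepesvári, 2020). The high-probability form of that method is due to Foster et al. (2022). Chen & Rakhlin (2025) and Liu et al. (2025) treat environments with one fixed and one adversarial component. We apply the method to the bias of an estimator, and the main work is to bound the value of the resulting game. One step pairs neighbors in a sorted list, as in Kane et al. (2017), and counts the pairs by an eluder-dimension argument (Russo & Van Roy, 2013).

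## 3 Problem Setting

**Model.** We use the model of Anonymous (2026). Arm $a\in[K]$ has a known feature $x_a\in\mathbb R^d$. We assume $K\ge2$ and, after restricting to the span of the features, $K\ge d$.

In round $t$, the learner chooses a distribution $p_t$. The environment then chooses $\nu_t$, knowing $p_t$ and the past. The learner draws $A_t\sim p_t$ and observes only $Y_t\sim\mathsf P_{\nu_t+x_{A_t}^\top\theta^\star}$. The known law $\mathsf P_z$ has density $e^{yz-\Psi(z)}$ with respect to a base measure, so its mean is $\mu(z)=\Psi'(z)$ and its variance is $\mu'(z)$. The *logistic* case has Bernoulli rewards and $\mu(z)=\sigma(z)=1/(1+e^{-z})$.

The constants below are known. Enlarging them if needed, we take $M,L,R,\kappa\ge1$.

**Assumption 1 (Boundedness).** *We have $\|x_a\|_2\le1$ and $\|\theta^\star\|_2\le S$ with $S>0$, and $|\mu|\le M$ on $\nu_t+[-S,S]$ for all $t$.*

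**Assumption 2 (Smoothness).** *The family is defined for all $z\in\mathbb R$, the link $\mu$ is $C^2$, and $0<\mu'\le L$ on $\nu_t+[-S,S]$ for all $t$.*

**Assumption 3 (Self-concordance).** *$|\mu''|\le R\mu'$ on $\mathbb R$.*

**Assumption 4 (Initialization curvature).** *In every initialization round $t$, $\mu'\ge1/\kappa$ on $\nu_t+[-S,S]$.*

Thus $\kappa$ is the constant $\kappa_{\rm init}$ of Anonymous (2026).

**Regret and variation.** Let $a^\star$ maximize $x_a^\top\theta^\star$ and put $z_t^\star=\nu_t+x_{a^\star}^\top\theta^\star$. Define
$$\mathbf{Regret}(T)=\sum_{t=1}^T\big[\mu(z_t^\star)-\mu(\nu_t+x_{A_t}^\top\theta^\star)\big],$$
$$\frac{T}{\kappa^\star}=\sum_{t=1}^T\mu'(z_t^\star),\qquad Q_T=\sum_{t=2}^T\big(\mu(z_t^\star)-\mu(z_{t-1}^\star)\big)^2.$$
Our upper bounds hold for the realized values of $\kappa^\star$ and $Q_T$, which may be random.

**Notation.** Set $D=d\min\{d,\log K\}$. Let $\Gamma=\kappa$ in the logistic case and $\Gamma=\kappa^2$ otherwise. For a function $f$ on the active set $\mathcal A$, write $\operatorname{osc}f=\max f-\min f$. The width $W(\mathcal A)$ is the oscillation of $a\mapsto x_a^\top\theta^\star$.

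The letter $C$ denotes a number, computable from the inputs, that is bounded by a fixed polynomial in $1+S$, $M$, $L$, $R$ and $\log(2d\kappa T/\delta)$. It may change from line to line, whereas $C_1,C_2,C_3$ are fixed. The notation $\widetilde{\mathcal O}$ hides one such factor, so it hides nothing exponential in $S$. In the logistic case, Assumption 4 forces $S\le\log\kappa$, and the hidden factor is polylogarithmic.

## 4 Differenced Elimination for Semiparametric GLBs

The algorithm has an initialization stage and a main stage. Both run the same elimination loop. They differ only in how one observation is converted into estimates for all active arms.

**Preprocessing.** Keep a maximal set of arms whose features are pairwise more than $1/T$ apart. Its size $K'$ is at most $\min\{K,(1+2T)^d\}$. Put $\ell=\log(2K')$, so that $d\ell\le CD$.

Let $\widetilde Y_t$ be $Y_t$ clipped to $[-\bar y,\bar y]$, where $\bar y=M+\lambda_0^{-1}\log(4eT^4/\lambda_0^2)$ and $\lambda_0=1/(R+\sqrt L)$. Set $\widetilde Y_0=0$ and $Z_t=\widetilde Y_t-\widetilde Y_{t-1}$.

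**Rules.** A *rule of order $k$* on $\mathcal A$ is a distribution $p$ on $\mathcal A$ together with a matrix $\Pi\in\mathbb R^{\mathcal A\times\mathcal A}$ such that, for all $a,b$ and with $0/0=0$,
$$\sum_b\Pi(a,b)=1,\qquad|\Pi(a,b)|\le k\,p(b),\qquad\sum_b\frac{\Pi(a,b)^2}{p(b)}\le k.\tag{1}$$
Given rules $(p_t,\Pi_t)$ and an interval $I$ of rounds, define
$$X_t(a)=\frac{\Pi_t(a,A_t)}{p_t(A_t)}Z_t,\qquad X_I(a)=\sum_{t\in I}X_t(a),\qquad U(I)=\sum_{t\in I}Z_t^2,$$
$$\beta(I)=C_1\big(\sqrt{k\ell\,U(I)}+k\ell\big)+B.$$
The constant $C_1$ comes from Lemma C.1, and $B$ is a bias allowance specified below. The rows of $\Pi_t$ sum to one, so subtracting $\widetilde Y_{t-1}$ moves the conditional means of all the $X_t(a)$ equally.

**Algorithm 1 (`DE-SGLB`).** Let $\mathcal A$ be the set of kept arms. Run the following loop with an initialization rule on rounds $1,\dots,N_0$. Then restart it with the current $\mathcal A$ and the affine rule. Stop at round $T$.

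1. Begin a phase with $I=\emptyset$.
2. In each round $t$, compute a rule $(p_t,\Pi_t)$ on $\mathcal A$, play $A_t\sim p_t$, and add $t$ to $I$.
3. Once $\operatorname{osc}X_I\ge40\beta(I)$, replace $\mathcal A$ by $\{a:\max_bX_I(b)-X_I(a)\le\frac14\operatorname{osc}X_I\}$ and return to line 1.

### 4.1 Step 1. Initial localization

Let $k$ and $B$ belong to the chosen initialization rule, and let $C_2$ be as in Appendix D. Initialization lasts
$$N_0=\big\lceil C_2(\kappa^2dk\ell+\kappa\sqrt d\,B)\big\rceil$$
rounds. There are two choices of rule.

**Tabular rule.** Take $p$ uniform and $\Pi$ the identity, with $k=K$ and $B=0$.

**Stratified rule.** Take $k=2^{20}d$ and $B=C_3\Gamma d^2$. Let $\mathcal N$ be the set of shifts $\nu$ for which $|\mu|\le M$ and $1/\kappa\le\mu'\le L$ on $\nu+[-S,S]$. Let $\Theta$ be a smallest $\delta/(2LT)$-net contained in the ball of radius $S$.

The rule keeps a distribution $q$ on $\Omega=\Theta\times\mathcal A\times\{\pm1\}$, reset to uniform at the start of each phase. A *move* consists of a rule $(p,\Pi)$ of order $k$ and a measurable update $q'(\cdot\mid b,y)$, a distribution on $\Omega$ whose entries are uniformly bounded away from zero. For $j=(\theta,a,\varsigma)$ and $f_{\theta,\nu}(b)=\mu(\nu+x_b^\top\theta)$, put
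$$\operatorname{bias}(j,\nu)=\varsigma\,(\Pi f_{\theta,\nu}-f_{\theta,\nu})(a)-\tfrac1{64}\operatorname{osc}f_{\theta,\nu},$$
$$\operatorname{gain}(j,\nu)=1-\mathbb E_{b\sim p,\ y\sim\mathsf P_{\nu+x_b^\top\theta}}\sqrt{q(j)/q'(j\mid b,y)}.$$
With $\lambda\le C\Gamma d$ from Lemma B.3, choose a move satisfying
$$\max_{j\in\Omega,\ \nu\in\mathcal N}\big[\operatorname{bias}(j,\nu)-\lambda\operatorname{gain}(j,\nu)\big]<\lambda/T.\tag{2}$$
After the round, set $q\leftarrow q'(\cdot\mid A_t,Y_t)$. Condition (2) allows a large bias under a hypothesis only when that hypothesis gains weight.

For the analysis, write $f_t=f_{\theta^\star,\nu_t}$, $s_t=\operatorname{osc}f_t$ and $G(I)=\sum_{t\in I}s_t$.

**Proposition 1 (Stratified rule).** *A move satisfying (2) always exists. For a suitable $C_3$, with probability at least $1-\delta/2$, every initial segment $I$ of every initialization phase satisfies*
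$$\max_{a\in\mathcal A}\Big|\sum_{t\in I}(\Pi_tf_t-f_t)(a)\Big|\le\frac{G(I)}{64}+B.\tag{3}$$

The proof is in Appendix B.

### 4.2 Step 2. Localized phased elimination

Initialization leaves width at most $\rho=1/(384R\sqrt d)$. The main stage uses the **affine rule**, which has order $k=4d$ and satisfies $\Pi g=g$ for every affine function $g$ of the features (Lemma A.1). On a set of width at most $\rho$, it satisfies (3) with $B=0$. No lower bound on the slope is needed in this stage.

## 5 Main Results

### 5.1 Regret upper bound for `DE-SGLB`

**Theorem 1.** *Suppose Assumptions 1–4 hold and $\delta\in(0,1)$. Run Algorithm 1 with the tabular initializer if $\kappa K\sqrt d\le\Gamma d^2$, and with the stratified initializer otherwise. With probability at least $1-\delta$,*
$$\mathbf{Regret}(T)=\widetilde{\mathcal O}\Big(\sqrt{d\min\{d,\log K\}\,\big(T/\kappa^\star+Q_T\big)}+\min\{\kappa K\sqrt d,\ \Gamma d^2\}\Big).$$
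*For every $K$, the tabular version runs in polynomial time and satisfies this bound with second term $\kappa K\sqrt d$.*

**Discussion of Theorem 1.** The proof is in Appendix D. Since $T/\kappa^\star+Q_T\le(L+4M^2)T$, the bound is never of larger order than Theorem 1 or Theorem I.1 of Anonymous (2026).

Assumption 4 is needed for $\widetilde{\mathcal O}(\kappa^2Kd)$ rounds with the tabular rule, and for $\widetilde{\mathcal O}(\kappa^2d^3+\kappa\Gamma d^{5/2})$ rounds with the stratified rule. The corresponding lengths in that work are $\widetilde{\mathcal O}(\kappa^2Kd)$ and $\widetilde{\mathcal O}(\kappa^4d^5)$.

**Corollary 1 (Drift and jumps).** *If $|\nu_t-\nu_{t-1}|\le1/R$ in all but $n$ rounds, then the leading term in Theorem 1 is $\widetilde{\mathcal O}(\sqrt{D(T/\kappa^\star+n)})$.*

*Proof.* Every increment $|\mu(z_t^\star)-\mu(z_{t-1}^\star)|$ is at most $2M$. When $|\nu_t-\nu_{t-1}|\le1/R$, self-concordance also bounds it by $2\mu'(z_t^\star)$. Hence $Q_T\le4MT/\kappa^\star+4M^2n$. ∎

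For the logistic link and $n\le T/\kappa^\star$, this recovers the bound that Mason et al. (2022) proved without shifts, up to logarithmic factors.

**Proof sketch of Theorem 1.**

1. *Bias.* Given a prediction of the rewards, divide the arms into $\mathcal O(d)$ strata and fit a common linear term with one intercept per stratum. The bias is then large only when the prediction is detectably wrong. Condition (2) charges this bias to $\log|\Omega|=\widetilde{\mathcal O}(d)$ at the rate $\lambda=\widetilde{\mathcal O}(\Gamma d)$.
2. *Elimination.* Under (3), a phase costs $\mathcal O(\beta(I)+M)$ regret and at least halves $e^{RW(\mathcal A)}-1$.
3. *Localization.* During initialization $s_t\ge W(\mathcal A)/\kappa$, so the bound on $\sum_ts_t$ forces the width below $\rho$ by round $N_0$.
4. *Aggregation.* Differencing gives $U([T])\le C(T/\kappa^\star+Q_T+\mathbf{Regret}(T)+1)$. Substituting and solving for the regret proves the theorem.

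### 5.2 Lower bounds for both terms

**Theorem 2.** *There are universal constants $c,S_0>0$ with the following property. Fix any policy on the $K=2^d$ arms $\{\pm d^{-1/2}\}^d$. In each case below, there is an instance with deterministic shifts that satisfies Assumptions 1–4 in all $T$ rounds and has the stated regret.*

*(a) Let $\kappa_0\ge4$, $T\ge\kappa_0^2d^2$ and $0\le Q\le T$. Some logistic instance with $S=1/2$, $\kappa=e\kappa_0$, $\kappa^\star=\kappa_0$ and $Q_T\le Q$ has*
$$\mathbb E[\mathbf{Regret}(T)]\ge c\,d\sqrt{T/\kappa_0+Q}.$$

*(b) Let $S\ge S_0$ and $d\ge16S^2\log(2T)$. Some logistic instance with $\kappa=4e^{2S}$ has*
$$\mathbb E[\mathbf{Regret}(T)]\ge c\min\{T,\ \kappa d^2/\log^4\kappa\}.$$

*(c) Under the conditions of (b), there is a canonical family, depending only on $S$, with $L,R=\mathcal O(1)$, $M=\mathcal O(S)$ and $\kappa=\Theta(e^S)$, in which some instance has*
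$$\mathbb E[\mathbf{Regret}(T)]\ge c\min\{T,\ \kappa^2d^2/\log^4\kappa\}.$$

**Discussion of Theorem 2.** The proof is in Appendix E. The case $Q=T$ of (a) is the $\Omega(d\sqrt T)$ bound of Anonymous (2026). For $T\ge\kappa_0^3d^2$, part (a) matches Theorem 1 at every $Q$. The benefit of local curvature therefore begins to disappear when $Q_T$ exceeds $T/\kappa^\star$.

In (b) and (c), all factors hidden in Theorem 1 are polylogarithmic. So neither the power of $d$ nor the power of $\kappa$ in $\Gamma d^2$ can be reduced in general. These instances have $S=\Theta(\log\kappa)$ and $K=2^d$. We do not claim that the initialization term is optimal for bounded $S$ or small $K$.

## 6 Conclusion

Hidden shifts enter the leading regret of an SGLB through the quadratic variation of the optimal reward. With exponentially many arms, the worst-case initialization cost is $\widetilde\Theta(\kappa d^2)$ for logistic rewards and $\widetilde\Theta(\kappa^2d^2)$ for general canonical families. We leave open whether these costs can be attained in time polynomial in $K$, $d$ and $T$.

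# Appendix

## A Notation and Standard Tools

We write $\mathbb E_t$ for expectation given the past and $\nu_t$. Integrating Assumption 3 gives
$$\mu'(z+w)\le e^{R|w|}\mu'(z),\qquad|\mu'(z)-\mu'(z')|\le R|\mu(z)-\mu(z')|.\tag{A.1}$$

The squared Hellinger distance is $H^2(P,P')=1-\int\sqrt{dP\,dP'}$. Suppose both laws have second moment at most $L+M^2$. Cauchy–Schwarz applied to $\int y(\sqrt{dP}+\sqrt{dP'})(\sqrt{dP}-\sqrt{dP'})$ gives
$$(\mathbb E_PY-\mathbb E_{P'}Y)^2\le v_0H^2(P,P'),\qquad v_0=8(L+M^2).\tag{A.2}$$

We use Freedman's inequality in the following form (Beygelzimer et al., 2011). For martingale differences $\xi_t\le b$, a fixed $\eta\in(0,1/b]$ and $x>0$,
$$\Pr\Big(\sum_t\xi_t>\eta\sum_t\mathbb E[\xi_t^2\mid\text{past}]+x/\eta\Big)\le e^{-x}.\tag{A.3}$$

**Lemma A.1 (Design).** *Let $\mathcal F$ be an $n$-dimensional space of functions on $\mathcal A$ that contains the constants. Some rule of order $n$ has $\Pi g=g$ for all $g\in\mathcal F$. Such a rule of order $2n$ can be computed in polynomial time.*

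*Proof.* Let $\phi(a)\in\mathbb R^n$ list the values of a basis of $\mathcal F$. By Kiefer & Wolfowitz (1960), some $p$ has $\max_a\phi(a)^\top\Sigma^{-1}\phi(a)\le n$, where $\Sigma=\sum_bp(b)\phi(b)\phi(b)^\top$. The bound $2n$ is attainable in polynomial time (Khachiyan, 1996).

Set $\Pi(a,b)=p(b)\phi(a)^\top\Sigma^{-1}\phi(b)$. This matrix reproduces $\mathcal F$, so its rows sum to one. The last sum in (1) equals $\phi(a)^\top\Sigma^{-1}\phi(a)$, and the middle condition follows from Cauchy–Schwarz. ∎

If a rule of order $k$ reproduces $g$ and $r=f-g$, then Cauchy–Schwarz gives
$$|(\Pi f-f)(a)|\le|r(a)|+\sqrt k\,\|r\|_{L^2(p)}.\tag{A.4}$$

**Lemma A.2 (Preprocessing).** *It suffices to prove Theorem 1 with $a^\star$ replaced by the best kept arm. Moreover, $\mathbb E_t[(Y_t-\widetilde Y_t)^2\mid A_t]\le T^{-4}$.*

*Proof.* Discarding arms lowers the best score by at most $S/T$. This changes the regret by at most $LS$. By (A.1), the new value of $T/\kappa^\star+Q_T$ is at most twice the old value plus $C$.

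For a feasible $z$ and $|w|\le1/R$, Taylor's formula and (A.1) give $\Psi(z+w)-\Psi(z)-w\mu(z)\le Lw^2$. Thus $\mathbb Ee^{\lambda_0|Y-\mu(z)|}\le2e$. Now apply $x_+^2\le2\lambda_0^{-2}e^{\lambda_0x}$ with $x=|Y-\mu(z)|-(\bar y-M)$. ∎

From now on, $a^\star$ is the best kept arm.

## B Proof of the Stratified-Rule Guarantee

Fix the active set $\mathcal A$. A *model* is a vector $\theta$ with $\|\theta\|_2\le S$ together with a distribution $\zeta$ on $\mathcal N$. It determines
$$F(u)=\int\mu(\nu+u)\,d\zeta(\nu),\qquad u_b=x_b^\top\theta,\qquad f(b)=F(u_b),\qquad P_b=\int\mathsf P_{\nu+u_b}\,d\zeta(\nu).$$
Write $W=\operatorname{osc}u$ and $s=\operatorname{osc}f$. On $[-S,S]$ we have $F'\ge1/\kappa$ and $F'(u)\le e^{R|u-u'|}F'(u')$. In particular, $s\ge W/\kappa$.

A *reference* is a family $(\bar P_b)_{b\in\mathcal A}$ obtained by averaging the laws $P_b$ over models. Let $\bar f(b)$ be the mean of $\bar P_b$ and let $\bar s=\operatorname{osc}\bar f$. For a model and a reference, put
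$$\Delta_b=f(b)-\bar f(b),\qquad H_b^2=H^2(P_b,\bar P_b).$$
Let $\hat u_b\in[-S,S]$ be obtained by clipping $\bar f(b)$ to $[F(-S),F(S)]$ and applying $F^{-1}$. Note that $\hat u_b$ is a nondecreasing function of $\bar f(b)$.

### B.1 Score errors carry information

The next lemma is the only step that treats the logistic link separately.

**Lemma B.1.** *For every model, reference and arm $b$, we have $s\,(u_b-\hat u_b)^2\le\Gamma_0H_b^2$. Here $\Gamma_0=2Mv_0\kappa^2$ in general, and $\Gamma_0=2\pi^2\kappa$ in the logistic case.*

*Proof.* In general, $s\le2M$ and $|u_b-\hat u_b|\le\kappa|\Delta_b|$, so (A.2) gives the claim.

For the logistic link, fix $u\in[-S,S]$ and $\nu,\nu'\in\mathcal N$. Put $w=S-u$, $z=\nu+u$ and $z'=\nu'+u$. From $\sigma'(z)\ge1/\kappa$ and (A.1) with $R=1$,
$$\sigma(z+w)-\sigma(z)\le\min\{\kappa,e^w\}\,\sigma'(z).$$
Also $\sigma(z')=(1+e^{z'})\sigma'(z')$ and $e^{z'+w}\le1/\sigma'(z'+w)\le\kappa$. Therefore
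$$[\sigma(z+w)-\sigma(z)]\,\sigma(z')\le(\kappa+e^{z'+w})\sigma'(z)\sigma'(z')\le2\kappa\,\sigma'(z)\sigma'(z').$$
Averaging over independent $\nu,\nu'\sim\zeta$ gives $[F(S)-F(u)]F(u)\le2\kappa F'(u)^2$. The reflection $z\mapsto-z$ gives $[F(u)-F(-S)](1-F(u))\le2\kappa F'(u)^2$. Multiply these by $1-F(u)$ and $F(u)$ respectively, and add:
$$s\,F(u)(1-F(u))\le2\kappa F'(u)^2.$$

With $\varphi(y)=\arcsin\sqrt y$, this says $(\varphi\circ F)'\ge\sqrt{s/(8\kappa)}$. For Bernoulli laws, $H_b^2=1-\cos x$ with $x=|\varphi(f(b))-\varphi(\bar f(b))|\le\pi/2$, so $H_b^2\ge4x^2/\pi^2$. Since $F(\hat u_b)$ lies between $f(b)$ and $\bar f(b)$, we have $x\ge|u_b-\hat u_b|\sqrt{s/(8\kappa)}$. The claim follows. ∎

### B.2 A small set of arms detects every large error

Set $\varepsilon=1/256$, $w_0=\varepsilon/R$ and $\Gamma_1=\Gamma_0+16v_0R\kappa/\varepsilon^3$. Then $\Gamma_1\le C\Gamma$.

**Lemma B.2.** *For every reference there is a nonempty $\mathcal D\subseteq\mathcal A$ with $|\mathcal D|\le Cd$ such that every model with*
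$$W\ge w_0\qquad\text{and}\qquad\sum_{b\in\mathcal D}H_b^2\le s/\Gamma_1\tag{B.1}$$
*satisfies $\max_{a\in\mathcal A}|\Delta_a|\le\varepsilon s$.*

*Proof.* Start with a maximizer and a minimizer of $\bar f$. While some model satisfies (B.1) and has an arm $a$ with $|\Delta_a|>\varepsilon s$, add $a$ to $\mathcal D$. Call that model the *witness* of $a$.

**1. Properties of a witness.** A witness has $s\ge\varepsilon/(R\kappa)$. For the set $\mathcal D$ just before the addition, (A.2) and Lemma B.1 therefore give
$$\max_{b\in\mathcal D}|\Delta_b|\le\varepsilon s/4,\qquad\sum_{b\in\mathcal D}(u_b-\hat u_b)^2\le1.\tag{B.2}$$
Hence the added arm is new, and the procedure terminates. Applying (B.2) to the two initial arms gives $\bar s\le2s$.

Let $\bar\alpha$ be the maximum of $F'$ on $[\min u,\max u]$. This interval contains a subinterval of length $w_0/2$ that ends at the maximizer, and $F'\ge\bar\alpha/2$ there. Thus
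$$s\ge\bar\alpha w_0/4.\tag{B.3}$$

**2. Pairing.** Sort the final $\mathcal D$ by $\bar f$ and form $\lfloor|\mathcal D|/2\rfloor$ disjoint pairs of consecutive arms. Discard the pairs that contain an initial arm. Also discard the pairs whose $\bar f$-values differ by more than $\varepsilon\bar s/8$, of which there are at most $8/\varepsilon$.

This leaves $n\ge|\mathcal D|/2-3-8/\varepsilon$ pairs $(a_i,b_i)$, where $a_i$ was added after $b_i$. Index them in the order in which the $a_i$ were added, and put $z_i=x_{a_i}-x_{b_i}$.

Consider the witness of $a_i$, with parameter $\theta_i$. When $a_i$ was added, the set already contained $b_i$ and both members of every earlier pair. By (B.2) and $\bar s\le2s$,
$$|f(a_i)-f(b_i)|\ge\varepsilon s-\varepsilon s/4-\varepsilon s/4=\varepsilon s/2.$$
By (B.3), $|z_i^\top\theta_i|\ge\varepsilon w_0/8$.

The values $\hat u_b$ are monotone along the sorted list and lie in $[-S,S]$. Hence $\sum_l(\hat u_{a_l}-\hat u_{b_l})^2\le4S^2$. Together with (B.2), this gives $\sum_{l<i}(z_l^\top\theta_i)^2\le3+12S^2$.

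**3. Counting.** Let $V_i=\mathrm{Id}+\sum_{l<i}z_lz_l^\top$. Then $\theta_i^\top V_i\theta_i\le3+13S^2$, so Cauchy–Schwarz gives
$$z_i^\top V_i^{-1}z_i\ge c_0:=\frac{(\varepsilon w_0/8)^2}{3+13S^2}.$$
Consequently $(1+c_0)^n\le\det V_{n+1}\le(1+4n/d)^d$. Using $\log(1+c_0)\ge c_0/2$ and $\log(1+x)\le\sqrt x$, we get $n\le16d/c_0^2\le Cd$. ∎

### B.3 Bias of a stratified design

**Lemma B.3.** *There is $\lambda\le C\Gamma d$ with the following property. For every reference, some rule of order $k=2^{20}d$ satisfies, for all models,*
$$\|\Pi f-f\|_\infty\le\frac{s+\bar s}{128}+\frac\lambda2h,\qquad\text{where }h=\sum_bp(b)H_b^2.$$

*Proof.* Divide $[\min\bar f,\max\bar f]$ into $J=2^{18}d$ intervals of length $\gamma=\bar s/J$. Group the arms into strata according to the interval that contains $\bar f(b)$, using a single stratum if $\bar s=0$. Let $y_b$ be the left endpoint of that interval.

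Apply Lemma A.1 to the span of the feature coordinates and the stratum indicators, which has dimension at most $2J$. Keep the resulting $\Pi$, and average its distribution with the uniform distribution on $\mathcal D$. This gives a rule of order $4J=k$.

Fix a model. If $W=0$, then $f$ is constant and $\Pi f=f$. Otherwise let $\alpha$ be the minimum of $F'$ on $[\min u,\max u]$. Define $\psi(y)=y-\alpha F^{-1}(y)$ on $[\min f,\max f]$, and extend it continuously by constants. Since $0\le\psi'\le1-e^{-RW}$, the function $\psi$ is $\tau$-Lipschitz with $\tau=\min\{1,RW\}$.

We have $f(b)=\alpha u_b+\psi(f(b))$, and $\Pi$ reproduces $g(b)=\alpha u_b+\psi(y_b)$. The residual $r=f-g$ therefore satisfies
$$|r(b)|\le\tau\min\{s,\ |\Delta_b|+\gamma\}.$$
We bound the two terms in (A.4).

For the second term, use (A.2) and $\tau^2\le RW\le R\kappa s$:
$$\sqrt k\,\|r\|_{L^2(p)}\le\sqrt k\,\gamma+\sqrt{R\kappa s\,kv_0h}\le\sqrt k\,\gamma+\varepsilon s+\frac{R\kappa kv_0}{4\varepsilon}h.$$

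For the first term there are three cases.

- If $W<w_0$, then $|r(a)|\le RWs\le\varepsilon s$.
- If (B.1) holds, then $|r(a)|\le\varepsilon s+\gamma$ by Lemma B.2.
- Otherwise, $|r(a)|\le s\le\Gamma_1\sum_{b\in\mathcal D}H_b^2\le2\Gamma_1|\mathcal D|h$.

Finally, $2\varepsilon=1/128$ and $(1+\sqrt k)\gamma\le\bar s/128$. The total coefficient of $h$ is at most $C\Gamma d$. ∎

### B.4 Proof of Proposition 1

**1. Minimax reduction.** The set $\mathcal N$ is closed. It is also bounded: on each window $\nu+[-S,S]$, the increasing function $\mu$ rises by at least $2S/\kappa$ while staying in $[-M,M]$, so only finitely many windows can be disjoint. Thus the distributions on $\Omega\times\mathcal N$ form a weakly compact convex set.

For a fixed move, $\Phi=\operatorname{bias}-\lambda\operatorname{gain}$ is continuous in $\nu$. Indeed, $z\mapsto\mathsf P_z$ is continuous in total variation, and the integrand in the gain is bounded.

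Given two moves and weights $\alpha_1,\alpha_2\ge0$ that sum to one, average their $p$ and $\Pi$ and set
$$q'(\cdot\mid b,y)=\sum_i\frac{\alpha_ip_i(b)}{p(b)}q_i'(\cdot\mid b,y)$$
whenever $p(b)>0$. The constraints (1) are convex, so this is a move. By convexity of $x^{-1/2}$, its payoff is pointwise at most $\alpha_1\Phi_1+\alpha_2\Phi_2$.

Fan's (1953) theorem permits exchanging infimum and maximum for a payoff with this averaging property in the minimizing variable, provided it is continuous and concave in a maximizing variable that ranges over a compact convex set. To prove that (2) is feasible, it therefore suffices to find, for each distribution $\xi$ on $\Omega\times\mathcal N$, a move with $\mathbb E_\xi\Phi\le\lambda/(2T)$.

**2. Response to $\xi$.** Each $j$ with $\xi(j)>0$ defines a model, through its $\theta$ and the conditional law of $\nu$. Denote its quantities by $P_{j,b}$, $s_j$ and $h_j$. Take the reference $\bar P_b=\sum_j\xi(j)P_{j,b}$ and the rule from Lemma B.3. Put $\bar h=\sum_j\xi(j)h_j$.

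For fixed $\theta$, the best and worst arms do not depend on $\nu$. Hence $\mathbb E_\xi[\operatorname{osc}f_{\theta,\nu}\mid j]=s_j$. Since $\bar s\le\sum_j\xi(j)s_j$, Lemma B.3 gives $\mathbb E_\xi\operatorname{bias}\le\lambda\bar h/2$.

Let $\xi(j\mid b,y)=\xi(j)\,(dP_{j,b}/d\bar P_b)(y)$ be the posterior. By Cauchy–Schwarz and $0\le h_j\le1$,
$$\mathbb E\sqrt{\frac{q(j)}{\xi(j\mid b,y)}}=\sum_j\sqrt{q(j)\xi(j)}\,(1-h_j)\le\sqrt{1-\bar h}\le1-\frac{\bar h}2.$$
Choose $q'=(1-\frac1{2T})\,\xi(\cdot\mid b,y)+\frac1{2T}q$. Since $(1-\frac1{2T})^{-1/2}\le1+\frac1{2T}$, we get $\mathbb E_\xi\operatorname{gain}\ge\bar h/2-1/(2T)$. Thus $\mathbb E_\xi\Phi\le\lambda/(2T)$, and (2) is feasible.

A fixed move satisfies (2) on an open set of positive $q$. A countable subcover therefore gives a measurable choice of move.

**3. Accumulated bias.** Let $\theta^\circ\in\Theta$ be within $\delta/(2LT)$ of $\theta^\star$. First suppose that rewards are generated by $\theta^\circ$, with the environment's rule for choosing shifts unchanged. The two laws of the interaction are mutually absolutely continuous, so the initialization shifts still lie in $\mathcal N$.

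Fix a phase and $j=(\theta^\circ,a,\varsigma)$, and put $E_t=\sqrt{q_t(j)/q_{t+1}(j)}$. Then $\mathbb E_tE_t=1-\operatorname{gain}_t(j,\nu_t)$, and $\prod_t(E_t/\mathbb E_tE_t)$ is a nonnegative martingale with mean one. By Ville's inequality, with probability at least $1-e^{-x}$, every initial segment $I$ satisfies
$$\sum_{t\in I}\operatorname{gain}_t(j,\nu_t)\le-\sum_{t\in I}\log\mathbb E_tE_t\le x-\sum_{t\in I}\log E_t\le x+\tfrac12\log|\Omega|.$$
Take $x=\log(8K'T/\delta)$ and a union bound over phases, arms and signs. By (2), with probability at least $1-\delta/4$, we always have
$$\sum_{t\in I}\operatorname{bias}_t(j,\nu_t)\le\lambda\big(x+\tfrac12\log|\Omega|+1\big)\le C\Gamma d^2.$$

The Kullback–Leibler divergence between the interactions under $\theta^\star$ and $\theta^\circ$, including the shifts, is at most $TL\|\theta^\star-\theta^\circ\|_2^2/2$. By Pinsker's inequality, the same event has probability at least $1-\delta/2$ under $\theta^\star$.

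Finally, $\|f_t-f_{\theta^\circ,\nu_t}\|_\infty\le1/(2T)$. Replacing $f_{\theta^\circ,\nu_t}$ by $f_t$ changes each sum by at most $\sqrt k+1$. This proves (3) for a suitable $C_3$. ∎

## C Analysis of the Elimination Phases

**Lemma C.1 (Confidence).** *For a suitable $C_1$, the following hold with probability at least $1-\delta/2$. For every interval $I$ within a phase and every active arm $a$,*
$$\Big|X_I(a)-\sum_{t\in I}\big[(\Pi_tf_t)(a)-\widetilde Y_{t-1}\big]\Big|\le\frac{G(I)}{64}+C_1\big(\sqrt{k\ell U(I)}+k\ell\big).\tag{C.1}$$
*In addition,*
$$U([T])\le C\big(T/\kappa^\star+Q_T+\mathbf{Regret}(T)+1\big).\tag{C.2}$$

*Proof.* By Lemma A.2, $\mathbb E_t[Z_t^2\mid A_t=b]$ is within $C/T^2$ of
$$\mu'(\nu_t+x_b^\top\theta^\star)+(f_t(b)-\widetilde Y_{t-1})^2.$$
By (A.1), this expression varies by at most $Cs_t$ over the active arms. Hence (1) gives
$$\mathbb E_tX_t(a)^2\le k\big(\mathbb E_tZ_t^2+Cs_t+C/T^2\big).$$
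Also, $|X_t(a)|\le2k\bar y$, and $\mathbb E_tX_t(a)$ is within $\sqrt k/T^2$ of $(\Pi_tf_t)(a)-\widetilde Y_{t-1}$.

Set $X_t(a)=0$ for inactive arms. Apply (A.3) to $\pm(X_t(a)-\mathbb E_tX_t(a))$ with $\eta=2^{-i}/(4k\bar y)$ for $0\le i\le\lceil\log_2T\rceil$. Take a union bound over $i$, signs, arms and deterministic intervals within a stage. With probability at least $1-\delta/6$,
$$\Big|\sum_{t\in I}(X_t(a)-\mathbb E_tX_t(a))\Big|\le C\Big(\sqrt{\ell\sum_{t\in I}\mathbb E_tX_t(a)^2}+k\ell\Big).$$
Next apply (A.3) to $\mathbb E_tZ_t^2-Z_t^2$ with $\eta=1/(8\bar y^2)$. With probability at least $1-\delta/6$, all intervals satisfy $\sum_{t\in I}\mathbb E_tZ_t^2\le2U(I)+C$. Combining these bounds and using $C\sqrt{k\ell G}\le G/64+16C^2k\ell$ proves (C.1).

For (C.2), put $n_t=\widetilde Y_t-\mu(z_t^\star)$. For $t\ge2$,
$$Z_t=n_t-n_{t-1}+\mu(z_t^\star)-\mu(z_{t-1}^\star).$$
Thus $U([T])\le\bar y^2+6\sum_tn_t^2+3Q_T$.

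Let $r_t\in[0,2M]$ be the regret in round $t$. Clipping cannot increase the distance to $\mu(z_t^\star)$, so (A.1) gives
$$\mathbb E_t[n_t^2\mid A_t]\le\mu'(z_t^\star)+(R+2M)r_t.$$
By (A.3) with $\eta=1/(4\bar y^2)$, with probability at least $1-\delta/6$ the sum $\sum_tn_t^2$ is at most twice the sum of these conditional means, plus $C$. ∎

**Lemma C.2 (One stage).** *Suppose (3) and (C.1) hold throughout a stage $\mathcal T$, and $a^\star$ is active at its start. Then $a^\star$ remains active, and*
$$G(\mathcal T)\le C\big(\sqrt{k\ell U(\mathcal T)}+k\ell+B\big).$$

*Proof.* For an initial segment $I$ of a phase, abbreviate $G=G(I)$, $\beta=\beta(I)$ and $\widehat G=\operatorname{osc}X_I$. By (3) and (C.1), every difference $X_I(a)-X_I(b)$ is within $G/16+2\beta$ of $\sum_{t\in I}(f_t(a)-f_t(b))$. All the $f_t$ order the arms in the same way, so $G=\operatorname{osc}\sum_{t\in I}f_t$. Therefore
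$$|\widehat G-G|\le G/16+2\beta.$$

**1. Cost of a phase.** Before stopping, $\widehat G<40\beta$, so $G\le45\beta$. One more round adds at most $2M$ to $G$, and $\beta$ is nondecreasing. Every phase, complete or not, thus has $G\le45\beta+2M$.

**2. Safe elimination.** At stopping, $\widehat G\ge40\beta$, so $G\ge35\beta>0$. All pairwise errors are then at most $G/8$, and $7G/8\le\widehat G\le9G/8$. The estimated deficit of $a^\star$ is at most $G/8\le\widehat G/4$, so $a^\star$ is retained. Every retained arm has true cumulative gap at most $\widehat G/4+G/8\le G/2$.

**3. Number of phases.** Let $g(w)=\sum_{t\in I}[\mu(z_t^\star)-\mu(z_t^\star-w)]$. If $W$ and $W'$ are the widths before and after elimination, Step 2 gives $g(W')\le g(W)/2$.

By Assumption 3, $g'(w)e^{-Rw}$ is nonincreasing. The ratio $Rg(w)/(e^{Rw}-1)$ is a weighted average of this function over $[0,w]$, so it is nonincreasing too. Hence
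$$e^{RW'}-1\le\tfrac12(e^{RW}-1).$$
After $\lceil\log_2(Te^{2RS})\rceil\le C$ completed phases, the width is at most $1/T$. All later rounds together contribute at most $L$ to $G(\mathcal T)$. Summing Step 1 over the earlier phases and applying Cauchy–Schwarz proves the lemma. ∎

## D Proof of the Regret Upper Bound

Work on the event of Lemma C.1 and, for the stratified rule, that of Proposition 1. Together they have probability at least $1-\delta$. The tabular rule has $\Pi_tf_t=f_t$, so (3) holds throughout initialization for either choice.

**1. Localization.** Let $\mathcal T_0$ be the set of initialization rounds. Since $U(\mathcal T_0)\le4\bar y^2N_0$, Lemma C.2 gives
$$G(\mathcal T_0)\le C\big(\sqrt{k\ell N_0}+k\ell+B\big),\tag{D.1}$$
where $C$ does not depend on $C_2$.

Suppose $N_0<T$, and let $W$ be the width at the end of initialization. The active sets are nested, so Assumption 4 gives $s_t\ge W/\kappa$ on $\mathcal T_0$. For $C_2\ge1$, it follows that
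$$W\le\kappa G(\mathcal T_0)/N_0\le C/\sqrt{C_2d}.$$
Fix $C_2$ so that the right side is at most $\rho$.

**2. Bias in the main stage.** Let $\alpha$ be the minimum of $\mu'(\nu_t+\cdot)$ over the range of active scores. Then $\alpha W(\mathcal A)\le s_t$. By (A.1), $f_t$ differs from an affine function of the features by at most
$$(e^{R\rho}-1)\,\alpha W(\mathcal A)\le2R\rho s_t.$$
By (A.4),
$$\|\Pi_tf_t-f_t\|_\infty\le(1+2\sqrt d)\,2R\rho s_t\le s_t/64.$$
So (3) holds with $B=0$, and Lemma C.2 applies to the main stage.

**3. Aggregation.** The optimal arm is always active, so $\mathbf{Regret}(T)\le G([T])$.

For the stratified rule, both stages have $k=\mathcal O(d)$, and $d\ell\le Cd^2$. Lemma C.2 gives
$$\mathbf{Regret}(T)\le C\big(\sqrt{d\ell\,U([T])}+\Lambda\big)\tag{D.2}$$
with $\Lambda=\Gamma d^2$.

For the tabular rule we may assume $K\le T$, since otherwise the regret is at most $2MK$. Then $\ell\le C$, and (D.1) is at most $C\kappa K\sqrt d$. Since $d\le K$, inequality (D.2) holds with $\Lambda=\kappa K\sqrt d$.

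Substitute (C.2) into (D.2) and use
$$C\sqrt{d\ell\,\mathbf{Regret}(T)}\le\tfrac12\mathbf{Regret}(T)+\tfrac12C^2d\ell.$$
Because $d\ell\le CD$ and $d\ell\le C\Lambda$, we obtain
$$\mathbf{Regret}(T)\le C\big(\sqrt{D(T/\kappa^\star+Q_T)}+\Lambda\big).$$
Lemma A.2 restores the discarded arms. The tabular version needs only the greedy preprocessing, running sums and one approximate design per phase, so it runs in polynomial time. ∎

## E Proof of the Regret Lower Bounds

### E.1 Hard instances

For $a,\omega\in\{\pm1\}^d$, let $x_a=a/\sqrt d$ and $\theta^\omega=r\omega/\sqrt d$. Draw $\omega$ uniformly, and draw the shifts independently from a finitely supported law $\zeta$.

After averaging over the shifts, an arm with score $u$ has reward law $P_u=\int\mathsf P_{\nu+u}\,d\zeta(\nu)$, with mean $F(u)$. Let $\iota(u)=4\|\partial_u\sqrt{P_u}\|_2^2$ be its Fisher information. For Bernoulli rewards, $\iota=F'^2/(F(1-F))$.

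If $\iota\le\bar\iota$ between $u$ and $u'$, then $H^2(P_u,P_{u'})\le\bar\iota(u-u')^2/8$. Let $\omega^{(i)}$ be $\omega$ with coordinate $i$ flipped, which changes every score by $2r/d$. When $\iota\le\bar\iota$ on the score range, integrating out the rounds from last to first shows that the laws of the first $n$ actions and rewards satisfy
$$H^2(\mathbb P_\omega,\mathbb P_{\omega^{(i)}})\le n\bar\iota r^2/(2d^2).\tag{E.1}$$
Below, $u_t$ is the score of the arm played in round $t$.

### E.2 Proof of Theorem 2(a)

Choose $b\ge0$ with $\sigma'(b)=1/\kappa_0$. Put
$$\varrho=\frac Q{16T},\qquad v=\varrho+\frac1{\kappa_0},\qquad r=\frac{d\kappa_0}{32}\sqrt{\frac vT}\le\frac1{32}.$$
Let $\nu_t=b-r$ with probability $\varrho$, and $\nu_t=-b-r$ otherwise. Every realization has $\kappa^\star=\kappa_0$. All slopes on $\nu_t+[-\frac12,\frac12]$ lie between $1/(e\kappa_0)$ and $e/\kappa_0$.

For $|u|\le r$, we have $F\ge\varrho/4$, $F\ge F'\ge1/(4\kappa_0)$ and $1-F\ge1/4$. Hence $F(1-F)\ge v/32$ and $\iota\le256/(\kappa_0^2v)$. By (E.1), neighboring instances have $H^2\le1/8$, so their total variation distance is at most $1/2$.

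In each round, each coordinate of $A_t$ therefore differs from that of $\omega$ with probability at least $1/4$. The total score gap $\mathcal S=\sum_t(r-u_t)$ lies in $[0,2rT]$ and has mean at least $rT/2$.

The variation $Q_T$ is at most twice the number of rounds in which the first shift value is drawn. Markov's inequality gives $\Pr(Q_T>Q)\le1/8$, and this is also true for $Q=0$. Thus $\mathbb E[\mathcal S\,\mathbf 1\{Q_T\le Q\}]\ge rT/4$. Some fixed $\omega$ and some fixed shift sequence with $Q_T\le Q$ then have
$$\mathbb E[\mathbf{Regret}(T)]\ge\frac{rT}{4e\kappa_0}\ge\frac{d\sqrt{T/\kappa_0+Q}}{512e}.\qquad∎$$

### E.3 Proof of Theorem 2(b) and (c)

**Lemma E.1.** *Take $r=S\ge1$ and $d\ge16S^2\log(2T)$. Suppose $\iota\le\bar\iota\le1$ on $[-1,1]$ and $F(S)-F(1)\ge1/8$. Then some $\omega$ and some deterministic shift sequence give*
$$\mathbb E[\mathbf{Regret}(T)]\ge\tfrac1{16}\min\{T,\ d^2/(16\bar\iota S^4)\}.$$

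*Proof.* Let $n=\min\{T,\lceil d^2/(16\bar\iota S^4)\rceil\}$, so that $n\le d^2/(8\bar\iota S^4)$. Let $\mathcal E$ be the event that $|u_t|>1$ for some $t\le n$.

Consider a modified experiment in which scores are clipped to $[-1,1]$ before rewards are drawn. The two experiments agree until an arm with $|u_t|>1$ is chosen, so they give $\mathcal E$ the same probability. The modified experiment satisfies (E.1).

The logarithmic Sobolev inequality on the cube (Gross, 1975) states that, for $g\ge0$ and uniform $\omega$,
$$\mathbb E[g\log g]-\mathbb Eg\,\log\mathbb Eg\le\tfrac12\sum_i\mathbb E\Big(\sqrt{g(\omega)}-\sqrt{g(\omega^{(i)})}\Big)^2.$$
Apply it to the probability of each history and sum over histories. The mutual information $\mathcal I$ between $\omega$ and the history then satisfies
$$\mathcal I\le\sum_i\mathbb E\,H^2(\mathbb P_\omega,\mathbb P_{\omega^{(i)}})\le n\bar\iota S^2/(2d).$$

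If $\omega$ were independent of the history, Hoeffding's inequality would bound the probability of $\mathcal E$ by $2ne^{-d/(2S^2)}\le e^{-d/(4S^2)}$. The data-processing inequality for the indicator of $\mathcal E$ therefore gives
$$\Pr(\mathcal E)\le\frac{\mathcal I+\log2}{d/(4S^2)}\le\frac14+\frac14=\frac12.$$
So $\Pr(u_t\le1)\ge1/2$ for each $t\le n$. The current shift is independent of $u_t$, so the average regret is at least $n/16$. Some realization of $\omega$ and the shifts attains this average. ∎

**Proof of (b).** Let $\nu_t=\pm S$ with equal probability. Natural parameters lie in $[-2S,2S]$, so $\kappa=4e^{2S}$ is valid.

For $|u|\le1$, we have $F'(u)\le e^{1-S}$ and $F(u)\in[1/4,3/4]$. We may therefore take $\bar\iota=6e^{2-2S}=\mathcal O(1/\kappa)$. As $S\to\infty$, $F(S)\to3/4$ and $F(1)\to1/2$. Lemma E.1 applies for $S\ge S_0$ and gives the claim. ∎

**Proof of (c).** Use the family $\mathsf P_z(y)\propto e^{zy-Sy^2}$ on $y\in\mathbb Z$. All implied constants below are universal.

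**1. The assumptions hold.** Adding $2S$ to $z$ translates the law by one, so it suffices to consider $|z|\le S$. Put $\eta=e^{|z|-S}\le1$. The unnormalized weight of $0$ is $1$, and one of its neighbors has weight $\eta$. Every $y\ne0$ has weight at most $\eta e^{-S|y|(|y|-1)}$.

It follows that the variance $\mu'(z)$ is $\Theta(\eta)$ and that the third central moment $\mu''(z)$ is $\mathcal O(\eta)$. Hence $L,R=\mathcal O(1)$ and $\kappa=\Theta(e^S)$ are valid on all of $\mathbb R$. By symmetry, $\mu(\pm S)=\pm1/2$.

Let $\nu_t=2S\,\Xi_t$, where $\Pr(\Xi_t=j)\propto e^{-|j|}$ on the integers $|j|\le m:=\lceil S\rceil$. Then $M=m+1$ is valid. For $S\ge S_0$, we also have $F(S)-F(1)=1/2-\mathcal O(e^{-S})\ge1/8$.

**2. Fisher information.** The observation is $Y=\Xi+N$, where $N\sim\mathsf P_u$ is independent of $\Xi$. Its score function is $\mathbb E[N\mid Y]-\mathbb EN$, so $\iota(u)\le\mathbb E\big[\mathbb E[N\mid Y]^2\big]$.

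For $|u|\le1$, we have $\Pr(N=0)\ge1/2$ and $\Pr(N=j)\le e^{|j|-Sj^2}$. If $|y|\le m$, then $\Pr(\Xi=y-j)\le e^{|j|}\Pr(\Xi=y)$. Hence
$$|\mathbb E[N\mid Y=y]|\le2\sum_j|j|e^{2|j|-Sj^2}=\mathcal O(e^{-S}).$$
The remaining values of $Y$ contribute at most
$$\mathbb E[N^2\mathbf 1\{|Y|>m\}]\le\sum_jj^2e^{|j|-Sj^2}\Pr(|\Xi|>m-|j|)=\mathcal O(e^{-S-m}).$$
We may therefore take $\bar\iota=\mathcal O(e^{-2S})=\mathcal O(\kappa^{-2})$, and Lemma E.1 completes the proof. ∎
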